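# Online Learning to Rank under Corruption: The Price of Robustness Is One Slot

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cascading bandit, a ranker shows $d$ of $K$ items and learns from clicks. We consider an adversary who sees each list and may forge the feedback in $C$ rounds, where $C$ is unknown. Ghaffari et al. state a regret bound of $O(KC+K\log T/\Delta)$ for this problem, and ask for lower bounds and for an improvement of $KC$ to $C$. We determine what an additive corruption term costs.

Against the best list of length $d$, no bound of this form can hold. Against the best list of length $d-1$, we construct an algorithm with regret $O(KC+Kd)$ for all click probabilities, with no dependence on the horizon or the gaps. Both terms are optimal when $K\ge 9d$. More generally, against the best list of length $d-m$, the optimal cost of a corrupted round is $\Theta(K/m)$. The remaining term is $\Theta(Kd/m)$ when $m\le d/2$ and the click probabilities are at most $1/2$.

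## 1 Introduction

Search engines and recommenders choose a few items from a large catalogue and revise the choice as clicks arrive. The cascade model describes the feedback: a user reads down the list and stops at the first attractive item [11, 17].

Clicks can be forged. A bot loads the page before acting, so it can spend its budget only on lists that contain a competitor. This is damaging because an efficient learner seldom revisits an item that it has rejected.

Ghaffari et al. [13] study a protocol with this order of moves. They seek an algorithm that (i) has small regret on honest feedback, (ii) pays an additive cost for corruption, and (iii) does not know the budget. Their Theorem 2 states the bound $O(KC+K\log T/\Delta)$, where $\Delta$ is the smallest gap between an optimal and a suboptimal item. However, these requirements are known to conflict in ordinary bandits [14, 19, 26], and the conflict persists for lists. Something must be conceded before the coefficient of $C$ can be optimized.

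**Contributions.** We answer the following question: *how much of its list must a ranker give up to obtain a given additive cost of corruption?* The learner keeps its $d$ slots and is compared with the best list of length $d-m$. We denote this regret by $\mathrm{Reg}_m$. The usual regret is $\mathrm{Reg}_0$.

*Algorithm design.* Our algorithm, Sweep-and-Hold (Section 3), has three parts.

1. Each item is shown with a probability that covers any weight it could have after the next update. This removes the part of the regret that grows with time.
2. Items are scored against the run of clicks of an undecided item. This sets the scale of comparison without estimating any mean.
3. Each list is held for a random duration that offsets the nonlinear reward and that one forged click cannot disturb much.

*Theoretical guarantees.* Section 4 proves three results.

- For every instance, horizon and adversary, $\mathrm{Reg}_m(T)=O(KC/m+Kd)$. The second term improves to $Kd/m$ for click probabilities at most $1/2$ (Theorem 1).
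- Any algorithm with sublinear $\mathrm{Reg}_m$ on honest feedback pays $\Omega(K/m)$ per corrupted round (Theorem 2 and Corollary 1).
- For $m\le d/2$, any algorithm has $\mathrm{Reg}_m(T)=\Omega(Kd/m)$ on some uncorrupted instance (Theorem 3).

Thus the term $KC$ of [13] is attainable and optimal once one slot is given up, and the term $K\log T/\Delta$ can then be replaced by $Kd$. The constants in our upper bound are large, and we make no empirical claims.

### 1.1 Related Work

**Table 1.** Regret of a learner with $d$ slots.

| Result | Slots | Benchmark length | Corruption | Regret |
|---|---|---|---|---|
| Vial et al. [25] | $d$ | $d$ | none | $\tilde\Theta(\sqrt{KT})$ |
| Wang et al. [26] | $1$ | $1$ | unknown $C$ | $\tilde O(\sqrt{KT}+KC^2)$ |
| Ghaffari et al. [13] | $d$ | $d$ | unknown $C$ | stated as $O(KC+K\log T/\Delta)$; see Corollary 1 |
| Bhaskara et al. [8] | $2$ | $1$ | none | $O(K^2\log T)$ |
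| Bhaskara et al. [8] | $3$, all observed | $1$ | none | $O(K^2)$ |
| This paper, all $\mu$ | $d$ | $d-1$ | unknown $C$ | $O(KC+Kd)$, both terms optimal |
| This paper, $\mu_k\le\frac12$, $m\le\frac d2$ | $d$ | $d-m$ | unknown $C$ | $O(K(C+d)/m)$, both terms optimal |

*Cascading Bandits.* The model is due to Kveton et al. [17] and Combes et al. [11]. Vial et al. [25] found its minimax rate up to logarithms, and Xie et al. [28] introduced the corrupted version. Cesa-Bianchi and Papini [9] study related feedback with adversarial rewards. In all of these works the benchmark is as long as the learner's list.

*Bandits with Adversarial Corruption.* In ordinary bandits, polylogarithmic regret plus an additive corruption term is possible when corruption is fixed before the action is drawn [6, 20, 29]. The model selection method [27] used in [13] was designed for that timing. If the adversary sees the action, a budget comparable to the uncorrupted regret forces linear regret [14, 19], and even a known budget costs $\Omega(KC)$ [26]. Theorem 2 uses the argument of these papers, which is to hide a rarely played arm. Its new content is that exploration is limited by the $m$ spare slots, however long the list is.

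*Resource Augmentation.* Comparison with a smaller benchmark goes back to Sleator and Tarjan [23], and appears in online learning in [12, 24]. The closest work is by Bhaskara et al. [8], who probe two or three arms, keep the best outcome, and compete with one arm. They allow general bounded rewards. For Bernoulli rewards their objective is ours, and the case $d=2$, $m=1$ gives the optimal $O(K)$ in place of their bounds in Table 1. The idea of using extra actions to imitate a leader who sees one step ahead appears in their full-information algorithm and in [12]. We realize it by coordinatewise domination under bandit feedback.

We also use the be-the-leader inequality [16], the square-root regularizer [2, 29] and systematic sampling [21]. Repeating a set until it is rejected is a device from multinomial logit bandits [1].

## 2 Problem Setting

### 2.1 Cascading Bandits

Item $k\in[K]$ has an unknown click probability $\mu_k\in[0,1]$. In round $t$ the learner shows an ordered list $S(t)$ of $d$ distinct items. Independent outcomes $X_k(t)\sim\mathrm{Ber}(\mu_k)$ are then drawn. The stopping position $\kappa_t$ is the first position with outcome $1$, or $d+1$ if there is none.

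For a set $S$, write
$$Q(S)=\prod_{k\in S}(1-\mu_k),\qquad M(S)=\sum_{k\in S}\mu_k,\qquad Q_j^*=\min_{|S|=j}Q(S).$$
The expected reward of $S$ is $1-Q(S)$. For an integer $0\le m<d$, define
$$\mathrm{Reg}_m(T)=\mathbb E\sum_{t=1}^T\bigl(Q(S(t))-Q^*_{d-m}\bigr).$$
Individual terms may be negative when $m\ge1$. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$.

### 2.2 Adversarial Corruption Model

The adversary sees the entire past, $S(t)$ and $X(t)$. It then reports a position $\tilde\kappa_t\in[d+1]$, which is all that the learner observes. A report is *honest* if $\tilde\kappa_t=\kappa_t$, and at most $C$ reports are dishonest. This is the budget of [13, 28] for binary feedback: changing any number of outcomes in one round costs one unit. Regret is measured with the true means.

Our lower bound under corruption needs only an adversary that decides to act before $X(t)$ is drawn, as in [13].

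## 3 The Sweep-and-Hold Algorithm

Fix $1\le m<d$ and a step parameter $h\in\{1,\lceil m/2\rceil\}$. Set
$$n=d-\lfloor m/2\rfloor,\qquad s=n-\tfrac12,\qquad c_0=10^5,\qquad \delta=\frac h{c_0},\qquad \eta=\frac{\delta}{3\sqrt{Kd}},$$
and let $\mathcal X=\{x\in[0,1]^K:\sum_kx_k=s-\delta\}$. Note that $n\ge h+1$. The algorithm uses neither $T$ nor $C$.

> **Algorithm 1: Sweep-and-Hold**
>
> Start with $\hat G=0\in\mathbb R^K$. In each epoch:
>
> 1. Let $x$ maximize $\eta\langle x,\hat G\rangle+2\sum_k\sqrt{x_k}$ over $\mathcal X$.
> 2. Choose $y\in[0,1]^K$ with $\sum_ky_k=s$ and $y_k\ge\min\{1,(\sqrt{x_k}+\eta)^2\}$ for all $k$.
> 3. **Reference sweep.** Draw $J$ with $\Pr(J=k)\propto y_k(1-y_k)$. Draw $B'\sim\mathcal D_y$ conditioned on $|B'|=n-1$. Sweep a $d$-set $S'\supseteq B'\cup\{J\}$, and let $L'$ be the run length of $J$.
> 4. Draw a fresh $B\sim\mathcal D_y$. Add $d-|B|$ uniformly random other items to form $S$. Let $p_k=\Pr(k\in S)$.
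> 5. **Learning sweep.** Sweep $S$, obtaining run lengths $L_k$. Add $\hat g$ to $\hat G$, where $\hat g_k=0$ outside $S$ and, on $S$,
> $$\hat g_k=\frac{Y_k}{p_k},\qquad Y_k=\frac{\mathbf 1\{L_k>0\}+\mathbf 1\{L_k>L'\}}2 .$$
> 6. **Hold.** Repeat trials on $S$ until one succeeds.

> **Algorithm 2: Sweep$(S)$**
>
> 1. Put the items of $S$ in a queue and set each run length $L_k$ to $0$.
> 2. While the queue is nonempty, show the queue followed by the rest of $S$. Remove from the queue every item above the reported position. If a queued item $k$ is reported as clicked, increase $L_k$ by one. That item is now the head of the queue.

*Sampling.* To draw from $\mathcal D_y$, tile $[0,s)$ by half-open intervals of lengths $y_1,\dots,y_K$. Take $U$ uniform on $[0,1)$ and select the items whose intervals meet $U+\mathbb Z$. Then $\Pr(k\in B)=y_k$, and $|B|$ equals $n-1$ or $n$, each with probability $1/2$. There are $O(K)$ possible sets $B$, so $p_k$ is easy to compute. Given $B$, every item is in $S$ with probability at least $(d-|B|)/K$. Hence
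$$p_k\ge y_k,\qquad p_k\ge\frac{d-s}K\ge\frac m{2K}.\tag{1}$$

*Sweeps and holds.* A sweep lasts $1+\sum_{k\in S}L_k$ rounds. Under honest reports the $L_k$ are independent, with $\Pr(L_k\ge j)=\mu_k^j$.

A *trial* runs a fresh sweep for exactly two rounds, showing $S$ again if the sweep ends after one. It succeeds if the sweep has ended. Under honest reports its success probability is
$$\pi(S)=\Pr\Bigl(\sum_{k\in S}L_k\le1\Bigr)=Q(S)\bigl(1+M(S)\bigr).\tag{2}$$

*The reference item.* Two items with click probabilities near $1$ may have very different failure probabilities, and a single observation hardly separates them. Their run lengths do. The item $J$ is drawn from those on which the learner is undecided, so $L'$ supplies a threshold on the relevant scale.

## 4 Theoretical Analysis

**Theorem 1.** *Let $1\le m<d\le K$. Suppose that $h=1$ or that $\max_k\mu_k\le1/2$. For every $T$ and every adversary with budget $C$, Sweep-and-Hold satisfies*
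$$\mathrm{Reg}_m(T)\le\Bigl(3+\frac{6c_0K}m\Bigr)C+\frac{6c_0^2Kd}h+3 .$$
*In particular, $\mathrm{Reg}_1(T)=O(KC+Kd)$ for every $\mu\in[0,1]^K$.*

*Proof Sketch.* We state five lemmas here and give all proofs in Appendices A and B. The first holds for arbitrary reports. The subscript $e$ indexes epochs.

**Lemma 1.** *Step 2 is feasible. For every $u\in\mathcal X$ and every number $\tau$ of epochs,*
$$\sum_{e\le\tau}\langle u-y_e,\hat g_e\rangle\le 6Kd/\delta .$$

For a fixed adversary strategy, $\mathrm{Reg}_m(T)$ is continuous in $\mu$. In proving Theorem 1 we may therefore assume $1>\mu_1\ge\dots\ge\mu_K$. Put
$$M=\sum_{k\le d}\mu_k,\qquad\theta=\mu_{\lceil s-\delta\rceil},\qquad H=\{k:\mu_k>\theta\},\qquad u_k=\min\{1,(s-\delta-k+1)_+\}.$$
Then $u\in\mathcal X$, with $u_k=1$ if $\mu_k>\theta$ and $u_k=0$ if $\mu_k<\theta$.

The errors of a set $B$ are the items in the symmetric difference $B\triangle H$. We measure them on an absolute and a relative scale:
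$$\ell(B)=\sum_{k\in B\triangle H}|\mu_k-\theta|,\qquad \mathcal E(B)=\sum_{k\in B\triangle H}\epsilon_k,\qquad \epsilon_k=1-\frac{\min\{1-\mu_k,1-\theta\}}{\max\{1-\mu_k,1-\theta\}}.$$
With $\sigma(B)=\mathbf 1\{|B|=n\}$, define
$$\Lambda(B)=2\min\{1,\mathcal E(B)\}+2\ell(B),\qquad f(B)=\min\{1,\ \Lambda(B)-h\theta\sigma(B)\}.$$
The term $h\theta\sigma(B)$ is the credit earned by spare slots.

**Lemma 2.** *Assume the hypothesis of Theorem 1. If $|B|\in\{n-1,n\}$ and $S\supseteq B$, then*
$$\text{(a) }\ Q(S)-Q^*_{d-m}\le Q(S)f(B),\qquad \text{(b) }\ \frac{f(B)_+}{1+M(S)}\le\frac{6\Lambda(B)}{1+M},\qquad\text{(c) }\ |f(B)|\le1+M(S).$$

Next, errors produce progress in the sum of Lemma 1.

**Lemma 3.** *In an epoch with honest reports, started from any $\hat G$,*
$$\mathbb E\langle u-y,\hat g\rangle\ge\tfrac1{600}\,\mathbb E\Lambda(B)-\delta\theta .$$

We *charge* $Q(S')f(B')_+$ for each round of the reference sweep, $Q(S)f(B)_+$ for each round of the learning sweep, and $Q(S)f(B)$ for each round of the hold. By Lemma 2(a), each charge is at least the regret of its round. For an epoch, let
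$$\Xi=(\text{total charge})-\lambda\langle u-y,\hat g\rangle,\qquad\lambda=\frac{c_0}{1+M}.$$

**Lemma 4.** *In an epoch with honest reports, started from any $\hat G$, we have $\mathbb E\,\Xi\le0$.*

**Lemma 5.** *Let $C_e$ be the number of dishonest reports in epoch $e$. Conditionally on the history before that epoch,*
$$\mathbb E\,\Xi_e\le(3+6c_0K/m)\,\mathbb E\,C_e .$$

Summing Lemma 5 over epochs and applying Lemma 1 gives Theorem 1.

We now turn to lower bounds. They apply to randomized algorithms that know $T$. Let $\mu^0$ give distinct means in $[\frac1{16d},\frac1{8d}]$ to the first $d-m$ items, and mean $0$ to the remaining *null* items. Fix $\nu\in[1/2,1]$. For a null item $k$, let $\mu^k$ be $\mu^0$ with the mean of $k$ raised to $\nu$.

**Theorem 2.** *Let $0\le m<d$ and $K\ge9d$. Suppose an algorithm has $\mathrm{Reg}_m(T)\le R_0$ on $\mu^0$ with honest reports. Let $C$ be a positive integer with*
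$$C\ge 8(mT+32dR_0)/K .$$
*Then on some $\mu^k$, an adversary with budget $C$ forces $\mathrm{Reg}_m(T)\ge T/8$.*

*Proof.* Under $\mu^0$ we have $Q^*_{d-m}\ge7/8$. A list with $z$ null items omits $z-m$ non-null items. Its regret is therefore at least
$$\frac78\cdot\frac{z-m}{16d}\ge\frac{z-m}{32d}.$$
Let $N_k$ count the rounds in which $k$ is shown. It follows that
$$\sum_{k\text{ null}}\mathbb E_0N_k\le\min\{dT,\ mT+32dR_0\}.$$
There are at least $\max\{8d,K/2\}$ null items, so one of them has $\mathbb E_0N_k\le\min\{T/8,C/4\}$.

On $\mu^k$, let the adversary set the outcome of $k$ to zero the first $C$ times it is shown. Couple this run with the run on $\mu^0$, using the same randomness for the learner and the other items. If $N_k\le C$ in the run on $\mu^0$, the two runs show the same lists. By Markov's inequality, the attacked run satisfies
$$\mathbb EN_k\le\mathbb E_0N_k+T\Pr\nolimits_0(N_k>C)\le T/2 .$$

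Under $\mu^k$ we have $Q^*_{d-m}\le1-\nu\le1/2$. A list without $k$ has $Q(S)\ge7/8$, so its regret is at least $3/8$. A list with $k$ has $Q(S)\ge\frac78(1-\nu)$, so its regret is at least $-1/16$. The total is at least $\frac38\cdot\frac T2-\frac1{16}\cdot\frac T2\ge T/8$. ∎

**Corollary 1.** *Let $0\le m<d$, $K\ge9d$ and $0\le\alpha\le1/16$. Suppose an algorithm that is not told $C$ guarantees*
$$\mathrm{Reg}_m(T)\le\alpha T+o(T)+\beta C$$
*for all instances and budgets. The $o(T)$ term may depend on the instance but not on $C$. Then*
$$\beta\,(m+32d\alpha)\ge K/128 .$$

*Proof.* Apply Theorem 2 with $R_0=\alpha T+o(T)$ and $C=8(m+32d\alpha)T/K+o(T)$. There are finitely many instances $\mu^k$, so
$$T/8\le\alpha T+8\beta(m+32d\alpha)T/K+o(T).$$
Divide by $T$ and let $T\to\infty$. ∎

**Theorem 3.** *Let $1\le m\le d/2$, $K\ge9d$ and $T\ge Kd^2/m^2$. For every algorithm there is an instance with all means at most $1/2$ on which, without corruption,*
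$$\mathrm{Reg}_m(T)\ge\frac{Kd}{4096\,m}.$$

*Proof.* We use the change of measure of [3, 18], with a gap just large enough to outweigh the spare slots. Set
$$\gamma=\frac{8m}d\le4,\qquad w=\frac K{32d\gamma^2T}=\frac{Kd}{2048m^2T}\le\frac1{2048d}.$$
For $A\subseteq[K]$, give item $k$ the mean $1-\exp(-w-w\gamma\mathbf 1\{k\in A\})$. Choose $A$ uniformly among the $d$-sets.

Write $A=A_0\cup\{k\}$, where $k$ is a uniform element of $A$. Given $A_0$, the item $k$ is uniform among $K'=K-d+1\ge\max\{8d,K/2\}$ items. Let $P_0$ and $P_k$ be the laws of the interaction under $A_0$ and $A_0\cup\{k\}$.

An outcome of $k$ is distributed as the indicator that a Poisson variable of mean $w$ or $w(1+\gamma)$ is positive. Its divergence is thus at most $w(\gamma-\log(1+\gamma))\le w\gamma^2/2$. The chain rule gives $\mathrm{KL}(P_0\|P_k)\le\mathbb E_0[N_k]\,w\gamma^2/2$. By Pinsker's and Jensen's inequalities, for every $t\le T$,
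$$\frac1{K'}\sum_{k\notin A_0}P_k(k\in S(t))\le\frac d{K'}+\sqrt{\frac{dTw\gamma^2}{4K'}}\le\frac18+\frac18 .$$
Hence $\mathbb E|S(t)\cap A|\le d/4$.

For every $d$-set $A$ we have $Q^*_{d-m}=e^{-w(1+\gamma)(d-m)}\ge1/2$, and
$$Q(S)-Q^*_{d-m}\ge Q^*_{d-m}\log\frac{Q(S)}{Q^*_{d-m}}=Q^*_{d-m}\,w\bigl[\gamma(d-m-|S\cap A|)-m\bigr].$$
For $S=S(t)$, the bracket has expectation at least $\gamma d/4-m=m$. The regret averaged over $A$ is therefore at least $Twm/2=Kd/(4096m)$. ∎

*Discussion.* We compare the bounds in two settings, taking $K\ge9d$.

(i) **Uncorrupted setting.** By Theorems 1 and 3, one spare slot changes the minimax regret at long horizons from $\tilde\Theta(\sqrt{KT})$ to $\Theta(Kd)$. With $m\le d/2$ spare slots and means at most $1/2$, it is $\Theta(Kd/m)$.

(ii) **Corrupted setting.** Corollary 1 with $\alpha=0$ gives $\beta\ge K/(128m)$, which matches Theorem 1 for every $1\le m<d$. Taking $\nu=1/2$ shows that this remains true for means at most $1/2$. The $O(C)$ term sought in [13] therefore requires $\Omega(K)$ spare slots.

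For $m=\alpha=0$, no finite $\beta$ is possible. All the instances used then have positive gaps. With $\nu=1$, the attack is the corruption $c_{k,t}=-1$, chosen after the list and before the outcomes. So Theorem 2 of [13] cannot hold under the protocol of their Algorithm 1. This argument does not contradict their bound for known $C$.

The results also give a tight trade-off for the usual regret. Since
$$Q^*_{d-m}\le(Q^*_d)^{1-m/d}\le Q^*_d+\tfrac md(1-Q^*_d),$$
Sweep-and-Hold with $h=1$ satisfies, on every instance,
$$\mathrm{Reg}_0(T)\le\tfrac md(1-Q_d^*)\,T+O(KC/m+Kd).$$
It thus achieves $\alpha=m/d$ with $\alpha\beta=O(K/d)$. Corollary 1 for $\mathrm{Reg}_0$ shows that every algorithm with $\alpha\le1/16$ has $\alpha\beta\ge K/(4096d)$. In particular, a corruption term of order $KC$ costs $\Theta(1/d)$ clicks per round in the worst case, which is the worth of one slot.

## 5 Conclusion

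When the adversary sees the list and its budget is unknown, one spare slot is necessary and sufficient for sublinear regret plus an additive corruption term. With one spare slot the optimal guarantee has order $KC+Kd$, uniformly over instances and horizons. With $m$ spare slots the optimal coefficient of $C$ has order $K/m$.

One gap remains. For large $m$ and unrestricted click probabilities, our upper bound on the corruption-free term is $O(Kd)$, while our lower bound is $\Omega(Kd/m)$.

## A Proof of Lemmas 1, 2 and 3

**Proof of Lemma 1.**

*Step 1 (feasibility).* For $x\in\mathcal X$ we have $\sum_k\sqrt{x_k}\le\sqrt{Kd}$. Therefore
$$\sum_k(\sqrt{x_k}+\eta)^2\le s-\delta+\frac{2\delta}3+\frac{\delta^2}{9d}\le s .$$
Since $s<K$, the lower bounds in Step 2 of the algorithm can be raised within $[0,1]$ until they sum to $s$.

*Step 2 (the next leader is covered).* The optimality conditions give
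$$x_k^{-1/2}=\max\{1,\ \omega-\eta\hat G_k\},$$
where $\omega$ is the unique number for which $\sum_kx_k=s-\delta$. This sum is nonincreasing in $\omega$ and nondecreasing in each $\hat G_k$. Since $\hat g\ge0$, an update cannot decrease $\omega$. The next leader $x^+$ thus satisfies
$$(x_k^+)^{-1/2}\ge x_k^{-1/2}-\eta\hat g_k .$$

We claim that $x_k^+\le y_k$. This is clear if $y_k=1$. Otherwise put $a=\sqrt{x_k}$. Then $y_k\ge(a+\eta)^2\ge a(a+\eta)$, and $\hat g_k\le1/y_k$ by (1). Hence
$$(x_k^+)^{-1/2}\ge\frac1a-\frac\eta{a(a+\eta)}=\frac1{a+\eta},$$
so $x_k^+\le(a+\eta)^2\le y_k$.

*Step 3 (be the leader).* Let $\Psi_e$ be the maximum in Step 1 of the algorithm after $e$ updates. Evaluating the previous objective at $x_{e+1}$ gives
$$\Psi_e-\Psi_{e-1}\le\eta\langle x_{e+1},\hat g_e\rangle\le\eta\langle y_e,\hat g_e\rangle .$$
Also $\Psi_0\le2\sqrt{Kd}$ and $\Psi_\tau\ge\eta\sum_{e\le\tau}\langle u,\hat g_e\rangle$. Summing gives the bound $2\sqrt{Kd}/\eta=6Kd/\delta$. ∎

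**Proof of Lemma 2.** We omit the argument $B$ from $\ell,\mathcal E,\Lambda,\sigma$ and $f$.

*(a)* Put $r_k=(1-\mu_k)/(1-\theta)$, so that $r_k<1$ exactly on $H$. Then
$$Q^*_{d-m}\ge(1-\theta)^{d-m}\prod_{k\in H}r_k,\qquad Q(S)\le Q(B)=(1-\theta)^{|B|}\prod_{k\in B}r_k .$$
Moreover $|B|-(d-m)=\lceil m/2\rceil-1+\sigma\ge h\sigma$. Dividing,
$$\frac{Q^*_{d-m}}{Q(S)}\ge e^{h\theta\sigma}\prod_{k\in B\triangle H}(1-\epsilon_k).$$

If $h=1$, the right side is at least
$$(1+\theta\sigma)(1-\min\{1,\mathcal E\})\ge1+\theta\sigma-2\min\{1,\mathcal E\}.$$
If all means are at most $1/2$, then $1-\epsilon_k=e^{-|\log r_k|}\ge e^{-2|\mu_k-\theta|}$, so the right side is at least $1+h\theta\sigma-2\ell$.

In both cases $1-Q^*_{d-m}/Q(S)\le\Lambda-h\theta\sigma$. The left side is also at most $1$, which proves (a).

*(b)* By the definition of $\ell$,
$$M(B)+\ell=|B|\theta+\sum_{k\in H}(\mu_k-\theta)\ge\sum_{k\le|B|}\mu_k\ge\frac{|B|}dM.\tag{3}$$
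We have $|B|\ge n-1\ge(d-1)/2\ge d/4$, and hence $1+M\le4(1+M(S))(1+\ell)$. Using $f_+\le\min\{1,\Lambda\}$ and $\ell\le\Lambda/2$,
$$\frac{f_+}{1+M(S)}\le\frac{4(f_++\ell)}{1+M}\le\frac{6\Lambda}{1+M}.$$

*(c)* Always $f\le1$. If $f<0$, then $|B|=n\ge h$, and the identity in (3) gives
$$|f|\le h\theta-2\ell\le n\theta-\ell\le M(B)\le M(S).\qquad∎$$

**Proof of Lemma 3.**

*Step 1 (the mean score).* The set $S$ is drawn independently of the reference sweep, so
$$\mathbb E[\hat g_k\mid J,L']=\tfrac12\bigl(\mu_k+\mu_k^{L'+1}\bigr).\tag{4}$$
For $v\in[0,1)$ define
$$\varphi_J(v)=\mathbb E[v^{L'+1}\mid J]=\frac{v(1-\mu_J)}{1-v\mu_J},\qquad \phi(v)=\tfrac12\bigl(v+\mathbb E\varphi_J(v)\bigr).$$
Both functions are nondecreasing, $\phi(v)\le v$, and $\mathbb E\hat g_k=\phi(\mu_k)$.

Let $z_k=\Pr(k\in B\triangle H)$. It equals $1-y_k$ on $H$ and $y_k$ elsewhere. Since $\sum_k(u_k-y_k)=-\delta$,
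$$\mathbb E\langle u-y,\hat g\rangle=\sum_kz_k|\phi(\mu_k)-\phi(\theta)|-\delta\phi(\theta)\ge\tfrac12\mathbb E\ell(B)+\tfrac12W-\delta\theta,\tag{5}$$
where $W=\mathbb E\sum_kz_k|\varphi_J(\mu_k)-\varphi_J(\theta)|$. We will show that
$$W\ge\tfrac1{150}\min\{1,\mathbb E\mathcal E(B)\}.\tag{6}$$

*Step 2 (one comparison).* Fix $k$. Let $a\le b$ be the two numbers $1-\mu_k$ and $1-\theta$, and let $c=1-\mu_J$. Using $1-vv'\le(1-v)+(1-v')$,
$$|\varphi_J(\mu_k)-\varphi_J(\theta)|=\frac{c\,(b-a)}{(1-\mu_k\mu_J)(1-\theta\mu_J)}\ge\epsilon_k\cdot\frac c{c+a}\cdot\frac b{c+b}.\tag{7}$$
The right side is at least $\epsilon_k/4$ if $a\le c\le b$. It is at least $\epsilon_k/6$ if $a/2\le c\le2b$, since both fractions are then at least $1/3$ and one of them is at least $1/2$.

*Step 3 (a close reference).* Call $j$ *close* if $(1-\mu_j)/(1-\theta)\in[1/2,2]$, and let $q=\Pr(J\text{ is close})$. A close $J$ satisfies $a/2\le c\le2b$ for every $k$. Hence $W\ge q\,\mathbb E\mathcal E(B)/6$, which proves (6) when $q\ge1/25$.

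*Step 4 (a distant reference).* The sum $\sum_ky_k(1-y_k)$ is the variance of a sum of independent $\mathrm{Ber}(y_k)$ variables. That sum is an integer with half-integer mean $s$, so its variance is at least $1/4$. Therefore
$$z_k\ge y_k(1-y_k)\ge\Pr(J=k)/4 .$$
With $J'$ an independent copy of $J$, this gives
$$W\ge\tfrac14\,\mathbb E|\varphi_J(\mu_{J'})-\varphi_J(\theta)| .$$

Let $q_1$ and $q_2$ be the probabilities that $J$ is not close and has mean above or below $\theta$, respectively. Consider the event that neither $J$ nor $J'$ is close and $\mu_J$ lies weakly between $\theta$ and $\mu_{J'}$. By symmetry, its probability is at least $(q_1^2+q_2^2)/2\ge(1-q)^2/4$.

On this event $\epsilon_{J'}\ge1/2$, so (7) with $k=J'$ is at least $1/8$. Thus $W\ge(1-q)^2/128$, which exceeds $1/150$ when $q<1/25$. This proves (6).

Finally, $\mathbb E\Lambda(B)\le2\min\{1,\mathbb E\mathcal E(B)\}+2\mathbb E\ell(B)$ by Jensen's inequality. Together with (5) and (6), this proves the lemma. ∎

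## B Proof of Theorem 1

Continue the interaction after round $T$, with honest reports, until the current epoch ends. All means are below $1$, so every epoch has finite expected length.

Let $D(S)=1+\sum_{k\in S}\mu_k/(1-\mu_k)$ be the expected length of an honest sweep. If $N$ is the number of attractive items of $S$ in one round, then $Q(S)D(S)=\Pr(N\le1)$. Also $\Pr(N\le1)\le2\,\mathbb E2^{-N}\le2e^{-M(S)/2}$. Hence
$$Q(S)D(S)\le\min\Bigl\{1,\frac4{1+M(S)}\Bigr\}.\tag{8}$$

**Proof of Lemma 4.** Write $\bar\Lambda=\mathbb E\Lambda(B)$. By (8) and Lemma 2(b), the learning sweep has expected charge at most $24\bar\Lambda/(1+M)$.

The law of $B'$ is that of $B$ conditioned on an event of probability $1/2$, so $\mathbb E\Lambda(B')\le2\bar\Lambda$. The reference sweep therefore has expected charge at most $48\bar\Lambda/(1+M)$.

Given $B$ and $S$, the hold lasts $2/\pi(S)$ rounds in expectation. By (2), its expected charge is $2f(B)/(1+M(S))$. Lemma 2(b), together with $M(S)\le M$ and $f_-\ge h\theta\sigma-\Lambda$, gives
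$$\frac{2f(B)}{1+M(S)}\le\frac{12\Lambda(B)-2f(B)_-}{1+M}\le\frac{14\Lambda(B)-2h\theta\sigma(B)}{1+M}.$$
Since $\mathbb E\sigma(B)=1/2$, the expected total charge is at most $(86\bar\Lambda-h\theta)/(1+M)$.

On the other hand, Lemma 3 and $c_0\delta=h$ give
$$\lambda\,\mathbb E\langle u-y,\hat g\rangle\ge\frac{(c_0/600)\bar\Lambda-h\theta}{1+M}.$$
As $c_0/600>86$, the lemma follows. ∎

**Proof of Lemma 5.** A *transcript* $\mathcal T$ records the learner's random draws and the reports so far in the epoch. Let $V(\mathcal T)$ be the expected value of $\Xi$ if all later reports are honest. Initially $V\le0$ by Lemma 4, and at the end of the epoch $V=\Xi$.

Put $\beta=3+6c_0K/m$. We claim that in any round, for any two reports $i$ and $i'$,
$$|V(\mathcal T,i)-V(\mathcal T,i')|\le\beta.\tag{9}$$

*Step 1 (charges).* During a sweep of $S$, the report affects the charges only through the remaining length of that sweep. Its expectation lies in $[0,D(S)]$, so by (8) the expected charge varies by at most $1$. The same holds for $S'$.

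During the hold, the expected remaining length lies in $[0,1+2/\pi(S)]$. By Lemma 2(c) and (2), the expected charge varies by at most
$$Q(S)\,|f(B)|\,\bigl(1+2/\pi(S)\bigr)\le\pi(S)+2\le3.\tag{10}$$

*Step 2 (scores).* During the reference sweep, (4) shows that the conditional mean of $\hat g_k$ lies in $[0,\mu_k]$. Both $\langle u,\mu\rangle$ and $\langle y,\mu\rangle$ are at most $M$. The conditional mean of $\lambda\langle u-y,\hat g\rangle$ thus varies by at most $2\lambda M\le2c_0$.

During the learning sweep,
$$\langle u-y,\hat g\rangle=\sum_{k\in S}\frac{u_k-y_k}{p_k}\,Y_k,$$
and by (1) each coefficient has absolute value at most $2K/m$. Compare the reports $i$ and $i'$ item by item.

- For an item that has already left the queue, $Y_k$ is fixed.
- For the current head of the queue, and for the at most two items clicked under $i$ or $i'$, the conditional mean of $Y_k$ varies by at most $1$.
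- Every other queued item still has run length zero after either report. Its conditional mean lies in $[0,\mu_k]$ in both cases.

The total variation is at most $\lambda(2K/m)(3+M)\le6c_0K/m$. Reports during the hold do not affect $\hat g$. This proves (9).

*Step 3 (telescoping).* A random draw by the learner preserves $V$ in conditional expectation. In round $t$ the outcomes are fresh, so $V(\mathcal T,\kappa_t)$ has conditional mean $V(\mathcal T)$ given the entire past. By (9),
$$V(\mathcal T,\tilde\kappa_t)\le V(\mathcal T,\kappa_t)+\beta\,\mathbf 1\{\tilde\kappa_t\ne\kappa_t\}.$$
The increments of $V$ are bounded and the epoch has finite expected length, so we may sum over the epoch and take expectations. This gives $\mathbb E\,\Xi_e\le\beta\,\mathbb E\,C_e$. ∎

**Completing the proof.** Let $\tau\le T$ be the number of epochs begun by round $T$. The event $\{e\le\tau\}$ is determined before epoch $e$ starts, so Lemma 5 gives $\mathbb E\sum_{e\le\tau}\Xi_e\le\beta C$. By Lemma 1, the expected total charge of these epochs is at most
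$$\beta C+\lambda\cdot\frac{6Kd}\delta\le\beta C+\frac{6c_0^2Kd}h .$$

It remains to discard the rounds after $T$. Among them, only the rounds of the final hold can have negative charge, and by (10) their expected total is at least $-3$. By Lemma 2(a), the charge of each round up to $T$ is at least its regret. Therefore
$$\mathrm{Reg}_m(T)\le\Bigl(3+\frac{6c_0K}m\Bigr)C+\frac{6c_0^2Kd}h+3.\qquad∎$$
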